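\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\MAtt}{\operatorname{MAtt}}
\newcommand{\MLP}{\operatorname{MLP}}
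\newcommand{\Err}{\operatorname{Err}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\ }

\title{Minimax Approximation and Generalization of\\ Causal Transformers Across Context Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One masked transformer can approximate a causal sequence map uniformly over all context lengths, but the number of parameters and samples this requires has not been known. For $\beta$-smooth targets on $d$-dimensional tokens, Furuya, de Hoop and Peyr\'e obtain root mean-square error $O((\log\log N/\log N)^{\beta/(d+2)})$ from $N$ sequences and leave matching bounds open. We determine the approximation and learning rates up to constant factors, for every $\beta>0$ and every nonzero modulus of continuity of the inputs. For $\alpha$-H\"older tokens the minimax error has order $(\log N)^{-\beta/D_\alpha}$, where $D_\alpha=\min\{1/\alpha,\,1+d(1-\alpha)\}$. Arbitrary bounded token sequences are also covered, with $D_0=d+1$. Empirical risk minimization attains this rate with one attention block between two shallow pointwise ReLU networks. With $p$ parameters this architecture has uniform error of order $(\log p)^{-\beta/D_\alpha}$, and no transformer does better, whatever its depth and weights. For the original architecture, which has no network before the attention block, we prove the rate $(\log\log N/\log N)^{\alpha\beta}$. This is minimax up to the $\log\log N$ factor when $\alpha\geq1/d$.
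\end{abstract}

\section{Introduction}

A causal transformer uses the same parameters at every sequence length, so its approximation error should be measured over all lengths at once. We find the exact order of this error, and of the associated prediction error, as a function of the regularity of inputs and targets. Both are governed by the number of small cubes that the graph of an input can visit.

\paragraph{Universality across context lengths.}
At a fixed length, transformers are universal \citep{yun2020} and attain classical regression rates up to logarithms \citep{lai2026}. \citet{furuya2025} handle arbitrarily many tokens by viewing a context as a measure. Our starting point is the work of \citet{fhp2026}. They prove that one masked attention block followed by a pointwise ReLU network is universal over all lengths, for tokens sharing a modulus of continuity. For $\beta$-smooth targets they obtain uniform error $O((\log\log p/\log p)^{\beta/(d+2)})$ with $p$ parameters, and the same rate in the sample size. Their lower bound has exponent $\beta$ and concerns descriptions with finitely many bits. They leave open the correct exponent, its dependence on the input geometry, statistical lower bounds, and lower bounds for real parameters. We know of no later improvement in this model, and we settle these four questions.

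\paragraph{Learning on infinite-dimensional domains.}
The entropy of a compact domain controls that of its Lipschitz functions \citep{kt1959}. Polynomial entropy leads to logarithmic minimax rates in functional regression \citep{meister2016}, and related limits hold in operator learning \citep{lanthaler2024,adcock2025}. \citet{kawata2026} obtain minimax results for transformers in a different model of measure-valued contexts. The entropy of a full space of measures reflects the box dimension of the underlying set \citep{kloeckner2012,berger2021}. Here the measures lie on an unknown graph, and we must both compute their entropy and reach it with a readout that has one hidden layer.

\paragraph{Approximation tools and capacity bounds.}
Our upper bounds use dyadic estimates of transport distances \citep{weed2019}, a level-dependent allocation of precision \citep{birman1967}, the anchored decomposition \citep{kuo2010}, and Fourier sampling of ridge functions \citep{barron1993,klusowski2018}. Averaging a learned embedding is the mechanism of Deep Sets \citep{zaheer2017}. From \citet{fhp2026} we take the prefix-law formalism, the recovery of cumulants from attention heads by interpolation, and the passage from approximation to empirical risk minimization. Approximation lower bounds through VC dimension appear in \citet{yarotsky2017} and, for transformers at fixed length, in \citet{he2026}.

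\paragraph{Contributions and organization.}
Section~\ref{sec:framework} attaches an explicit resolution scale $h_\omega$ to each input modulus $\omega$. The main result, Theorem~\ref{thm:main}, makes all-resolution universality quantitative for every target: the error with $p$ parameters is bounded by the oscillation of the target at resolution $h_\omega(\log p)$. This needs one pointwise embedding network and no continuity of the inputs. A second part of the theorem keeps the architecture of \citet{fhp2026} unchanged and gives a resolution that does not involve $d$. Theorem~\ref{thm:approx} shows that $h_\omega$ is optimal among all transformers, and Theorem~\ref{thm:learn} gives the minimax learning rate. Section~\ref{sec:holder} computes the exponents for H\"older inputs. Complete proofs are in the appendices.

\section{All-resolution causal rates}
\label{sec:framework}

We work in the model of \citet{fhp2026}, enlarged to allow irregular inputs. After recalling it, we state the approximation theorems and then the learning theorem.

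Fix $d,d'\geq1$, and put $D\eqdef d+1$ and $[n]\eqdef\{1,\dots,n\}$. Unmarked norms are Euclidean, and $e_l$ is a coordinate vector. Let $\Omega$ be the closed unit ball of $\R^d$, $E\eqdef\Omega\times[0,1]$ and $\mathsf Q\eqdef[-1,1]^d\times[0,1]$. Points of $E$ are written $y=(x,s)$.

\subsection{Causal transformers}

A sequence $z\in\Omega^n$ enters the network as $y_i\eqdef(z_i,i/n)$. A masked attention block acts on hidden states by
\[
\MAtt(u)_i\eqdef u_i+\sum_{k=1}^HW_k\,
\frac{\sum_{j\leq i}e^{\langle Q_ku_i,K_ku_j\rangle}V_ku_j}{\sum_{j\leq i}e^{\langle Q_ku_i,K_ku_j\rangle}} .
\]
On a path $t\mapsto(x(t),t)$, the sums become integrals over $[0,t]$, and evaluations at $0$ when $t=0$. A head is \emph{scalar} if $Q_k,K_k,V_k$ have one row. A pointwise network applies $\MLP(u)\eqdef A_2\rho(A_1u+b_1)+b_2$ to each token, where $\rho$ is the ReLU. Parameter counts include all matrix and bias entries, zero or not.

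\paragraph{Three classes with at most $p$ parameters.}
The class $\fT_p$ is that of \citet{fhp2026}. Its members are $\MLP\circ\MAtt\circ\mathcal E_H$, with $H$ scalar heads and the fixed lift $\mathcal E_H(y)\eqdef(y,1,0_H)$. Attention entries lie in $[-1,1]$, and all other entries have magnitude at most $p+1$. The class $\fT_p^{\rm emb}$ has scalar heads and the same bounds, but its lift is learned and counted:
\[
T=\MLP_{\rm out}\circ\MAtt\circ\MLP_{\rm in}.
\]
For lower bounds we use $\fT_p^{\rm all}$. It contains all compositions of attention blocks, pointwise affine maps and pointwise networks with at most $p$ parameters in total. Depth, head dimensions and real weights are otherwise unrestricted.

\subsection{Causal histories and regular targets}

Targets are functions of the observed prefix, and their regularity is measured by smooth averages over that prefix.

\paragraph{Inputs and prefix laws.}
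A \emph{modulus} is a nondecreasing concave function $\omega:[0,1]\to[0,2]$ with $\omega(0)=0$. The cap at $2=\operatorname{diam}\Omega$ loses nothing. Let $X_n^\omega$ be the set of $z\in\Omega^n$ with $\norm{z_i-z_j}\leq\omega(|i-j|/n)$ for all $i,j$. Let $X_\infty^\omega$ be the set of continuous paths $x:[0,1]\to\Omega$ with $\norm{x(t)-x(s)}\leq\omega(|t-s|)$. We do not require $\omega$ to be continuous at zero. In particular, $\omega_0\eqdef2\cdot\mathbf 1_{(0,1]}$ gives $X_n^{\omega_0}=\Omega^n$.

The history space $\cM_\omega$ consists of the laws
\[
\mu_{n,z,i}\eqdef\frac1i\sum_{j\leq i}\delta_{(z_j,j/n)}\quad(z\in X_n^\omega,\ i\in[n]),\qquad
\mu_{x,t}\eqdef\frac1t\int_0^t\delta_{(x(s),s)}\dd s\quad(x\in X_\infty^\omega,\ t\in[0,1]),
\]
with $\mu_{x,0}\eqdef\delta_{(x(0),0)}$. A law determines its prefix. In particular it determines the endpoint $\mathfrak e(\mu)\in E$, which is the latest point of its support. We write $T(\mu)$ for the output of a transformer at that point. For a target $f:\cM_\omega\to\R^{d'}$, set
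\[
\Err(T;f)\eqdef\sup_{\mu\in\cM_\omega}\norm{T(\mu)-f(\mu)} .
\]
This error is uniform over lengths, inputs and positions, and includes the continuous-time limit.

\paragraph{Target regularity.}
For $\sigma\geq1$, the $C^\sigma(\mathsf Q)$ norm is the sum of the uniform norms of the derivatives of order less than $\sigma$ and the $(\sigma+1-\lceil\sigma\rceil)$-H\"older seminorms of those of order $\lceil\sigma\rceil-1$. The space $C^\sigma(E)$ carries the restriction norm. For $\beta>0$, put $\beta_+\eqdef\max\{\beta,1\}$, $\beta_-\eqdef\min\{\beta,1\}$ and
\[
d_\sigma(\mu,\nu)\eqdef\sup_{\norm{\varphi}_{C^\sigma(E)}\leq1}\int\varphi\dd(\mu-\nu),\qquad
\Delta_\beta(\mu,\nu)\eqdef d_{\beta_+}(\mu,\nu)^{\beta_-}+\norm{\mathfrak e(\mu)-\mathfrak e(\nu)}_\infty^{\beta_-}.
\]
Let $\osc_\beta(f,\varepsilon)\eqdef\sup\{\norm{f(\mu)-f(\nu)}:\Delta_\beta(\mu,\nu)\leq\varepsilon\}$. The \emph{$\beta$-smooth class} $\mathcal F^\beta(\omega)$ consists of the targets that are bounded by one and $1$-Lipschitz for the metric $\Delta_\beta$.

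When $\omega$ is continuous, $(\cM_\omega,\Delta_\beta)$ is compact, and its continuous functions are exactly the continuously extendable causal families of \citet[Lemma~B.1, Proposition~D.5 and Appendix~C]{fhp2026}. In that case $\mathcal F^\beta(\omega)$ is their teacher class.

\subsection{Approximation theorems}

The rates are expressed through the following scale. Up to constants, it is the smallest side length at which $\ell$ cubes suffice to cover the graph of any one input.

\begin{definition}[Resolution scale]
For real $\ell\geq1$, set
\begin{equation}\label{eq:scale}
h_\omega(\ell)\eqdef\min_{1/\ell\leq\tau\leq1}\Bigl\{\tau+\frac{\omega(\tau)}{(\ell\tau)^{1/d}}\Bigr\},
\qquad
\bar h_\omega(\ell)\eqdef\frac1\ell+\omega\Bigl(\frac1\ell\Bigr).
\end{equation}
\end{definition}

The choices $\tau=1/\ell$ and $\tau=\ell^{-1/(d+1)}$ give the upper bound in
\begin{equation}\label{eq:range}
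1/\ell\leq h_\omega(\ell)\leq\min\{\bar h_\omega(\ell),\,3\ell^{-1/(d+1)}\}.
\end{equation}

\begin{theorem}[Quantitative all-resolution universality]
\label{thm:main}
Fix $\beta>0$. There are $C,c,p_0>0$, depending only on $(d,d',\beta)$, with the following property. For every modulus $\omega$, integer $p\geq p_0$ and target $f:\cM_\omega\to\R^{d'}$ bounded by one:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item some $T\in\fT_p^{\rm emb}$ satisfies
\[
\Err(T;f)\leq\osc_\beta\bigl(f,\,C\,h_\omega(\log p)^\beta\bigr)+p^{-c};
\]
\item some $T\in\fT_p$ satisfies
\[
\Err(T;f)\leq\osc_\beta\bigl(f,\,C\,\bar h_\omega(\log p/\log\log p)^\beta\bigr)+p^{-c}.
\]
\end{enumerate}
In both cases there are at most $C(\log p)^{d+1}$ heads, every attention matrix has operator norm at most one, and only the last affine layer depends on $f$.
\end{theorem}

\begin{proof}[Sketch of proof]
For (a), attention averages localized test functions at all dyadic scales down to $h_\omega(\ell)$. A graph activates only $O(\ell)$ of them. Since a graph is connected, the quantized averages take only $e^{O(\ell)}$ values. An anchored expansion then writes an approximant of $f$ as a sum of $e^{O(\ell)}$ products of $O(\ell)$ bumps, and each product costs $e^{O(\ell)}$ ReLU units (Appendix~\ref{app:a}). For (b), a history is determined to the required accuracy by $O(K)$ Fourier coefficients, in time, of low-order token moments. Heads give cumulants instead of moments. Along the time axis, however, the softmax denominator depends on just two observable numbers. Localizing these two numbers gives linear access to $O(K)$ features that determine the moments stably (Appendix~\ref{app:b}).
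\end{proof}

For continuous $\omega$ and $f$, the bound in (b) tends to zero. After rescaling the target, it therefore contains the discrete and continuous-time universality theorems of \citet[Theorems~2.4 and~2.6]{fhp2026}. Part (a) also applies to $\omega_0$, so it covers inputs such as text embeddings, for which their experiments do not support a common H\"older bound. The next theorem shows that its scale cannot be improved.

\begin{theorem}[Exact approximation rate]
\label{thm:approx}
Let $\beta>0$ and $\omega\not\equiv0$. For all integers $p\geq p_0$,
\[
c_\omega\,h_\omega(\log p)^\beta
\leq\sup_{f\in\mathcal F^\beta(\omega)}\ \inf_{T\in\fT_p^{\rm all}}\Err(T;f)
\leq\sup_{f\in\mathcal F^\beta(\omega)}\ \inf_{T\in\fT_p^{\rm emb}}\Err(T;f)
\leq C\,h_\omega(\log p)^\beta .
\]
Here $C$ and $p_0$ depend only on $(d,d',\beta)$, and $c_\omega>0$ only on $(d,\beta,\omega(1))$.
\end{theorem}

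\begin{proof}[Sketch of proof]
A sequence of length $n$ that follows a discrete Hilbert curve has graph points at mutual distance of order at least $h_\omega(n)$. Moving these points independently gives exponentially many separated histories. At length $n\asymp\log p$, a transformer cannot realize all sign patterns on them. See Appendix~\ref{app:lower}.
\end{proof}

Over all lengths together, transformers of a fixed size have infinite VC dimension \citep[Corollary~B.9]{fhp2026}. The lower bound avoids this obstruction because the hardest inputs already occur at logarithmic length.

\subsection{Minimax generalization bound}

The same scale governs learning, with the sample size in place of the parameter budget.

Let $(n_k,Z^k,Y^k)_{k=1}^N$ be iid copies of $(n,Z,Y)$. Assume that $Z\in X_n^\omega$, $\norm{Y_i}\leq1$, and $\mathbb E[Y_i\mid n,Z_{1:i}]=f(\mu_{n,Z,i})$ on $\{n\geq i\}$. The empirical loss and prediction risk of a predictor $g$ are
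\[
\widehat L(g)\eqdef\frac1N\sum_{k=1}^N\frac1{n_k}\sum_{i=1}^{n_k}\norm{g(\mu_{n_k,Z^k,i})-Y_i^k}^2,
\qquad
\cR(g)\eqdef\mathbb E\,\frac1n\sum_{i=1}^n\norm{(g-f)(\mu_{n,Z,i})}^2 .
\]
A \emph{clipped empirical risk minimizer} $\widehat f$ over a class is a measurably chosen member whose loss is within $\tau_{\rm opt}\geq0$ of the infimum, followed by projection onto the unit ball.

\begin{theorem}[Minimax learning from variable-length sequences]
\label{thm:learn}
Fix $\beta>0$ and a modulus $\omega$. The constants below have the same dependence as in Theorem~\ref{thm:approx}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $f\in\mathcal F^\beta(\omega)$, $p\geq p_0$, $N\geq2$ and $0<\delta<1$. For every sampling law as above, with probability at least $1-\delta$, every clipped empirical risk minimizer over $\fT_p^{\rm emb}$ satisfies
\begin{equation}\label{eq:risk}
\cR(\widehat f)\leq C\Bigl[h_\omega(\log p)^{2\beta}+\frac{p\log(pN)+\log(2/\delta)}N\Bigr]+2\tau_{\rm opt}.
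\end{equation}
\item The same holds over $\fT_p$, with $\bar h_\omega(\log p/\log\log p)$ in place of $h_\omega(\log p)$.
\item Let $\omega\not\equiv0$ and $N\geq N_0(d)$. For every learning rule $\widehat f$, possibly randomized, there are $f\in\mathcal F^\beta(\omega)$ and a sampling law such that
\[
\cR(\widehat f)\geq c_\omega\,h_\omega(\log N)^{2\beta}
\]
with probability at least $1-e^{-N/8}$. The labels can be taken noiseless and the length of order $\log N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learn}. For $p=\lfloor\sqrt N\rfloor$, $\tau_{\rm opt}=0$ and fixed $\delta$, the bound \eqref{eq:risk} is $O(h_\omega(\log N)^{2\beta})$, by \eqref{eq:range} and Lemma~\ref{lem:scale}(i). Hence the minimax root mean-square error has order $h_\omega(\log N)^\beta$. This estimator uses neither $\omega$ nor $\beta$, so it adapts to both.

If $\omega$ and $\beta$ are known, all layers but the last can be frozen at the values from Theorem~\ref{thm:main}. Parts (a) and (b) then hold with the same proof, and training is a least-squares problem on a box.

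\section{H\"older path geometry and rate exponents}
\label{sec:holder}

For H\"older inputs the resolution scale is a power of $\ell$. Let $\omega(r)=\min\{Lr^\alpha,2\}$ with $L>0$ and $0<\alpha\leq1$, and let $\alpha=0$ stand for $\omega_0$. Put
\[
D_\alpha\eqdef\min\{1/\alpha,\ 1+d(1-\alpha)\}.
\]
This is the classical upper bound for the dimension of the graph of an $\alpha$-H\"older path in $\R^d$ \citep[Chapter~10]{kahane1985}.

\begin{corollary}[H\"older and unrestricted tokens]
\label{cor:holder}
For all $\beta>0$ and $0\leq\alpha\leq1$, the optimal uniform error on $\mathcal F^\beta(\omega)$ with $p$ parameters has order $(\log p)^{-\beta/D_\alpha}$. The minimax root mean-square error has order $(\log N)^{-\beta/D_\alpha}$. For $\alpha>0$, exact clipped empirical risk minimization over $\fT_{\lfloor\sqrt N\rfloor}$ has root mean-square error $O((\log\log N/\log N)^{\alpha\beta})$ at fixed confidence.
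\end{corollary}

\begin{proof}
Up to constants, \eqref{eq:scale} minimizes $\tau+\ell^{-1/d}\tau^{\alpha-1/d}$. If $\alpha\geq1/d$, this increases with $\tau$, and $\tau=1/\ell$ gives order $\ell^{-\alpha}$. Otherwise the two terms balance at $\tau=\ell^{-1/(1+d(1-\alpha))}$. Thus $h_\omega(\ell)\asymp\ell^{-1/D_\alpha}$, while $\bar h_\omega(\ell)\asymp\ell^{-\alpha}$. Apply Theorems~\ref{thm:approx} and~\ref{thm:learn}.
\end{proof}

Since $D_\alpha\leq d+1$, the optimal exponent exceeds $\beta/(d+2)$ for every $\alpha$, $\beta$ and $d$ (Table~\ref{tab:rates}). Once $d\geq1/\alpha$, the token dimension affects only the constants. The bound for the unchanged class $\fT_p$ improves the earlier one when $\alpha>1/(d+2)$, and has the optimal exponent when $\alpha\geq1/d$.

\begin{table}[h]
\centering\small
\caption{\textbf{Root mean-square rates for $\beta$-smooth targets.} Here $\lambda_N\eqdef\log\log N/\log N$. The uniform approximation rates are the same with $p$ in place of $N$.}
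\label{tab:rates}
\begin{tabular}{@{}lccc@{}}
\toprule
Inputs & $\fT_p$, \citet{fhp2026} & $\fT_p$, this paper & $\fT_p^{\rm emb}$ and minimax\\
\midrule
H\"older, $\alpha\geq1/d$ & $\lambda_N^{\beta/(d+2)}$ & $\lambda_N^{\alpha\beta}$ & $(\log N)^{-\alpha\beta}$\\[2pt]
H\"older, $0<\alpha<1/d$ & $\lambda_N^{\beta/(d+2)}$ & $\lambda_N^{\alpha\beta}$ & $(\log N)^{-\beta/(1+d(1-\alpha))}$\\[2pt]
All of $\Omega^n$ & -- & -- & $(\log N)^{-\beta/(d+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For $\beta$-smooth causal targets, the optimal errors over all context lengths are $h_\omega(\log p)^\beta$ in the parameter budget and $h_\omega(\log N)^\beta$ in the sample size, up to constants. One attention block with a pointwise embedding attains both, and neither depth nor large weights improves their order. Two questions remain for the architecture without an embedding network. We do not know whether it reaches the optimal exponent when $\alpha<1/d$, nor whether its $\log\log$ factor is necessary. We have also not optimized the dependence of the constants on $d$.

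\appendix

\section{Graph covers and a counted ReLU readout}
\label{app:tools}

This appendix collects two tools used by both constructions. From now on $\sigma\eqdef\beta_+$. Constants $C,c>0$ and the thresholds implicit in ``large'' depend only on $(d,d',\beta)$, and may change from line to line. Since $\beta_+\beta_-=\beta$,
\begin{equation}\label{eq:toDelta}
d_\sigma(\mu,\nu)+\norm{\mathfrak e(\mu)-\mathfrak e(\nu)}_\infty\leq Ch^\sigma
\quad\Longrightarrow\quad\Delta_\beta(\mu,\nu)\leq Ch^\beta .
\end{equation}
We often use that $\omega(\tau)/\tau$ is nonincreasing, by concavity.

\subsection{Covering the graph of an input}

Connectedness makes the set of visited cubes cheap to describe, even though its location is unknown.

\begin{lemma}[Resolution scale and graph covers]
\label{lem:scale}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $A,\ell\geq1$, we have $h_\omega(\ell)\leq A\,h_\omega(A\ell)$ and $\bar h_\omega(\ell)\leq A\,\bar h_\omega(A\ell)$.
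\item Every $\mu\in\cM_\omega$ is supported on the graph of a continuous path $x:[0,1]\to\Omega$ with $\norm{x(t)-x(s)}\leq3\omega(|t-s|)$.
\item Let $j\geq0$ be an integer with $h_\omega(\ell)\leq2^{-j}$. Such a graph meets at most $C\ell$ closed dyadic cubes of side $2^{-j}$. As the path varies, at most $e^{C\ell}$ different families of cubes occur.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\tau$ attain $h_\omega(A\ell)$. If $A\tau\leq1$, use $A\tau$ in the minimum defining $h_\omega(\ell)$, together with $\omega(A\tau)\leq A\omega(\tau)$. Otherwise use the value $1$, together with $1\leq A\tau$ and $\omega(1)\leq\omega(\tau)/\tau\leq A\omega(\tau)(A\tau)^{-1/d}$. The claim for $\bar h_\omega$ follows directly from concavity.

(ii) For a finite sequence, take the piecewise-affine interpolant, constant on $[0,1/n]$. Within one cell its increment is at most $n|t-s|\omega(1/n)\leq\omega(|t-s|)$. A general interval splits into at most two partial cells and one interval between grid points.

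(iii) Let $\tau$ attain $h_\omega(\ell)$. Then $\tau\leq2^{-j}$, $\omega(\tau)\leq2^{-j}(\ell\tau)^{1/d}$ and $\ell\tau\geq1$. Over a time interval of length $\tau$ the graph therefore meets at most $C\ell\tau$ cubes, and at most $2/\tau$ such intervals cover $[0,1]$. Call two cubes adjacent if they intersect. The cubes meeting a connected set form a connected family. By traversing a spanning tree, this family is the trace of a walk with at most $C\ell$ steps. There are at most $C2^{jD}\leq C\ell^D$ starting cubes and $3^D$ choices at each step.
\end{proof}

\subsection{Products of bumps}

The cost of a product of ridge bumps is exponential in the number of factors but only polynomial in their slopes and in the ambient dimension. Fix an even nonnegative $\chi\in C_c^\infty((-\frac34,\frac34))$ with $\sum_{k\in\Z}\chi(\cdot-k)=1$. Then $\chi(0)=1$. An \emph{$(s,B)$-product} on $\R^m$ is a product of at most $s$ functions $\chi\circ L_k$, where each $L_k$ is affine and its coefficients, including the constant, have $\ell^1$ norm at most $B$. The empty product is one.

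\begin{lemma}[Counted shallow realization]
\label{lem:readout}
Let $B,P\geq1$ and $0<\varepsilon\leq1$. Consider a sum $\sum_kc_k\Pi_k$ of at most $P$ terms, where each $\Pi_k$ is an $(s,B)$-product on $\R^m$ and each $c_k$ is a vector with $\norm{c_k}\leq P$. On $[-2,2]^m$ this sum is within $\varepsilon$ of a one-hidden-layer ReLU network with at most $C^{s+1}mB^4P^5\varepsilon^{-2}$ units and entries of magnitude at most $P^2$. The hidden layer does not depend on the $c_k$.
\end{lemma}

\begin{proof}
\step{Integral representation}
Take one nonempty product $\Pi=\prod_{k\leq s}\chi\circ L_k$. Write $\chi(u)=\int\widehat\chi(\xi)e^{\ii\xi u}\dd\xi$, where $\widehat\chi$ is a real Schwartz function of integral one. With $L_\xi\eqdef\sum_k\xi_kL_k$,
\[
\Pi(v)=\int_{\R^s}\cos(L_\xi(v))\prod_k\widehat\chi(\xi_k)\dd\xi .
\]
Let $R_\xi$ be the least positive multiple of $2\pi$ that is at least $2B\norm\xi_1$. Then $|L_\xi|\leq R_\xi$ on $[-2,2]^m$, and Taylor's formula at $-R_\xi$ gives
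\[
\cos L_\xi(v)=1-2R_\xi\int_{-R_\xi}^{R_\xi}\rho\Bigl(\frac{L_\xi(v)-b}{2R_\xi}\Bigr)\cos b\dd b .
\]
Hence $\Pi(v)=1+\int\rho(\langle w,(v,1)\rangle)\dd\nu(w)$ for a signed measure $\nu$ on $\{\norm w_1\leq1\}$. Its total variation satisfies
\[
V\leq\int4R_\xi^2\prod_k|\widehat\chi(\xi_k)|\dd\xi\leq C^{s+1}B^2 .
\]

\step{Sampling}
We may assume $V>0$. Draw $w_1,\dots,w_M$ independently from $|\nu|/V$, and give unit $i$ the output weight $\pm V/M$ according to the sign of $\nu$ at $w_i$. Let $\epsilon_i$ be independent random signs. By symmetrization and the contraction inequality \citep[Lemma~6.3 and Theorem~4.12]{lt1991}, the expected uniform error is at most
\[
\frac{4V}M\,\mathbb E\sup_{v\in[-2,2]^m}\Bigl|\Bigl\langle\sum_i\epsilon_iw_i,(v,1)\Bigr\rangle\Bigr|\leq8V\sqrt{\frac{m+1}M}.
\]
For $M=\lceil64(m+1)(1+V)^2P^4\varepsilon^{-2}\rceil$, some realization has error at most $\varepsilon/P^2$, and its entries lie in $[-1,1]$. Do this for every $\Pi_k$, multiply the output layers by $c_k$, and add.
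\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}
\label{app:a}

We build sparse features, count their quantized values, and realize the resulting approximant. Fix a large $\ell$, so that $h\eqdef h_\omega(\ell)\leq1$. Let $J\geq0$ be the integer with $h\leq2^{-J}<2h$, and put $\ell_j\eqdef2^{j-J}\ell$ for $0\leq j\leq J$. By \eqref{eq:range} and Lemma~\ref{lem:scale}(i),
\begin{equation}\label{eq:levels}
\ell_j\geq2^j,\qquad h_\omega(\ell_j)\leq2^{-j}.
\end{equation}

\subsection{Sparse multiscale features}

For $v\in\mathsf V_j\eqdef2^{-j}\Z^D\cap\mathsf Q$, let $\vartheta_{j,v}(y)\eqdef\prod_{l=1}^D(1-2^j|y_l-v_l|)_+$. At each level these functions sum to one on $\mathsf Q$. Let $\mathsf V_{-1}\eqdef\{*\}$ and $\vartheta_{-1,*}\eqdef1$. The test functions of level $j$ are
\[
\psi_\lambda(y)\eqdef\vartheta_{j,v}(y)\,\vartheta_{j-1,v'}(y)\,\bigl(2^j(y-v)\bigr)^a,
\qquad\lambda=(j,v,v',a)\in\Lambda_j .
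\]
Here $v\in\mathsf V_j$, $v'\in\mathsf V_{j-1}$, the multi-index $a$ has $|a|<\sigma$, and functions that vanish identically are omitted. Each $v$ occurs in at most $C$ indices of $\Lambda_j$. Each $\psi_\lambda$ is bounded by one and $C2^j$-Lipschitz, and $\sum_{\lambda\in\Lambda_j}|\psi_\lambda|\leq C$. The levels $0,\dots,J$ contain $m\leq C\ell^D$ functions in total.

Put $u_j(\mu)\eqdef(\int\psi_\lambda\dd\mu)_{\lambda\in\Lambda_j}$ and $q_j\eqdef2^{(\sigma+1)(J-j)}\ell_j\leq\ell^{\sigma+1}$. The rescaled feature vector is
\[
U(\mu)\eqdef\bigl(2^{J\sigma}\mathfrak e(\mu),\ q_0u_0(\mu),\dots,q_Ju_J(\mu)\bigr)\in\R^{D+m}.
\]
Let $\cK$ be the set of $\kappa\in\Z^{D+m}$ for which some $\mu\in\cM_\omega$ satisfies $|\kappa_l|\leq8|U_l(\mu)|$ for all $l$.

\begin{proposition}[Resolution and number of feature cells]
\label{prop:features}
If $\mu,\nu\in\cM_\omega$ and $\norm{U(\mu)-U(\nu)}_\infty\leq2$, then $\Delta_\beta(\mu,\nu)\leq Ch^\beta$. Moreover $|\cK|\leq e^{C\ell}$, and every $\kappa\in\cK$ has $|\supp\kappa|\leq C\ell$ and $\norm\kappa_\infty\leq\ell^C$.
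\end{proposition}

\begin{proof}
\step{Sparsity}
Take a graph supporting $\mu$ as in Lemma~\ref{lem:scale}(ii). The entry of $u_j(\mu)$ with index $(j,v,v',a)$ vanishes unless $v$ is a vertex of a cube of side $2^{-j}$ meeting this graph. By \eqref{eq:levels} and Lemma~\ref{lem:scale}(iii), $u_j(\mu)$ is supported in one of at most $e^{C\ell_j}$ fixed sets, each of size at most $C\ell_j$. Also $\norm{u_j(\mu)}_1\leq C$.

\step{Resolution}
Extend a test function of norm at most one to $\varphi\in C^\sigma(\mathsf Q)$ of norm at most two. Let $\varphi_v$ be its Taylor polynomial of degree $\lceil\sigma\rceil-1$ at $v$, and let $\varphi_*\eqdef0$. For $v,y\in\mathsf Q$ and $|a|<\sigma$, we have $|\partial^a(\varphi-\varphi_v)(y)|\leq C\norm{y-v}^{\sigma-|a|}$. Put $\varphi^j\eqdef\sum_v\vartheta_{j,v}\varphi_v$. Then $\varphi^{-1}=0$, $\norm{\varphi-\varphi^J}_\infty\leq C2^{-J\sigma}$, and
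\[
\varphi^j-\varphi^{j-1}=\sum_{v,v'}\vartheta_{j,v}\vartheta_{j-1,v'}(\varphi_v-\varphi_{v'})
=\sum_{\lambda\in\Lambda_j}\frac{\partial^a(\varphi-\varphi_{v'})(v)}{2^{j|a|}\,a!}\,\psi_\lambda .
\]
Every coefficient has magnitude at most $C2^{-j\sigma}$. For $j\geq1$ this holds because $\norm{v-v'}\leq C2^{-j}$, and for $j=0$ it follows from the norm bound. Therefore
\[
d_\sigma(\mu,\nu)\leq C2^{-J\sigma}+C\sum_{j=0}^J2^{-j\sigma}\norm{u_j(\mu)-u_j(\nu)}_1 .
\]
Suppose $\norm{U(\mu)-U(\nu)}_\infty\leq2$. By sparsity the $j$th term is at most $C2^{-j\sigma}\ell_j/q_j=C2^{-J\sigma}2^{j-J}$. The endpoints differ by at most $2\cdot2^{-J\sigma}$. Sum over $j$ and apply \eqref{eq:toDelta}.

\step{Counting}
For integers $s,R\geq1$, the number of points of $\Z^s$ with $\ell^1$ norm at most $R$ is at most $2^s\binom{R+s}s\leq(2e(1+R/s))^s$. Once a supporting set is chosen for level $j$, apply this with $s=\lceil C\ell_j\rceil$ and $R=\lceil Cq_j\rceil$. That block of $\kappa$ takes at most $\exp(C\ell_j(1+J-j))$ values, including the choice of the set. The endpoint block takes at most $\ell^C$ values. Since $\sum_j\ell_j(1+J-j)\leq4\ell$, we get $|\cK|\leq e^{C\ell}$. The last two claims follow from $\sum_j\ell_j\leq2\ell$ and $q_j\leq\ell^{\sigma+1}$.
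\end{proof}

\subsection{Realization and parameter count}

A partition of unity in feature space has $D+m$ factors per term, which is too many for Lemma~\ref{lem:readout}. Anchoring it at zero leaves only the active coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\step{Embedding and attention}
For an integer $G\geq1$, the function
\[
\sum_{k\in\Z^D\cap G\mathsf Q}\psi_\lambda(k/G)\prod_{l=1}^D\chi(Gy_l-k_l)
\]
is within $C\ell/G$ of $\psi_\lambda$ on $\mathsf Q$. Take $G=\lceil\ell^{\sigma+3}\rceil$ and apply Lemma~\ref{lem:readout} with $s=D$. For large $\ell$, this gives networks $\widetilde\psi_\lambda$ within $\ell^{-\sigma-1}/8$ of $\psi_\lambda$, with widths and entries at most $\ell^C$. Since $y=\rho(y)-\rho(-y)$, the map $\MLP_{\rm in}(y)\eqdef(y,(\widetilde\psi_\lambda(y))_\lambda,0_m)$ is a pointwise network with at most $\ell^C$ parameters.

Use one scalar head for each $\lambda$. Its query and key are zero, its value is $\widetilde\psi_\lambda$, and it writes to its own coordinate in the last block. The readout then has access to $(\mathfrak e(\mu),(\int\widetilde\psi_\lambda\dd\mu)_\lambda)\in[-2,2]^{D+m}$. Rescaling as in the definition of $U$ gives a vector $\widetilde U(\mu)$ with $\norm{\widetilde U(\mu)-U(\mu)}_\infty\leq1/8$.

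\step{Partition of unity}
For $\kappa\in\Z^{D+m}$, choose a history $\mu_\kappa$ with $\norm{U(\mu_\kappa)-\kappa}_\infty\leq1$ and set $g(\kappa)\eqdef f(\mu_\kappa)$. If there is no such history, set $g(\kappa)\eqdef0$. Define
\[
F(u)\eqdef\sum_\kappa g(\kappa)\prod_l\chi(u_l-\kappa_l).
\]
If the product indexed by $\kappa$ is nonzero at $\widetilde U(\mu)$, then $\norm{U(\mu)-\kappa}_\infty\leq7/8$. So $\mu_\kappa$ exists, and $\Delta_\beta(\mu,\mu_\kappa)\leq Ch^\beta$ by Proposition~\ref{prop:features}. The products are nonnegative and sum to one. Hence
\begin{equation}\label{eq:Ferror}
\norm{F(\widetilde U(\mu))-f(\mu)}\leq\osc_\beta(f,Ch^\beta).
\end{equation}

\step{Anchored expansion}
In every factor with $\kappa_l=0$, substitute $\chi(u_l)=1-\sum_{k\neq0}\chi(u_l-k)$. All sums are locally finite. Collecting terms gives
\[
F(u)=\sum_\kappa c_\kappa\prod_{l\in\supp\kappa}\chi(u_l-\kappa_l),
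\qquad
c_\kappa\eqdef\sum_{S\subset\supp\kappa}(-1)^{|\supp\kappa|-|S|}g(\kappa\mathbf 1_S),
\]
where $\kappa\mathbf 1_S$ agrees with $\kappa$ on $S$ and vanishes elsewhere. Suppose the new product indexed by $\kappa$ is nonzero at $\widetilde U(\mu)$. Then $|U_l(\mu)|\geq|\kappa_l|-7/8\geq|\kappa_l|/8$ for all $l\in\supp\kappa$, so $\kappa\in\cK$. Restricting the sum to $\cK$ therefore preserves \eqref{eq:Ferror}.

\step{Total count}
By Proposition~\ref{prop:features}, the restricted sum has at most $e^{C\ell}$ terms, with $\norm{c_\kappa}\leq2^{C\ell}$. Each product is a $(C\ell,\ell^C)$-product of the coordinates available to the readout. Apply Lemma~\ref{lem:readout} with $\varepsilon=e^{-\ell}$. The parameter count and all entries of the resulting transformer are at most $e^{C_0\ell}$, for a constant $C_0\geq1$. Only the $c_\kappa$ depend on $f$, and every attention matrix is zero or a coordinate vector. Take $\ell=(\log p)/C_0$. Lemma~\ref{lem:scale}(i) gives $h\leq C_0h_\omega(\log p)$, which completes the proof.
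\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}
\label{app:b}

Without an embedding network, attention no longer averages localized test functions. We use Fourier coefficients in time instead. Fix a large integer $K$, put $h\eqdef\bar h_\omega(K)\in[1/K,3]$, and let $r$ be the least even integer with $r\geq\sigma$. For $\upsilon\in[\frac13,\frac12]$, define
\[
\Xi_\upsilon\eqdef\{\xi\in2\pi\upsilon\Z:|\xi|\leq6rK\}.
\]
This set has at most $CK$ elements.

\subsection{Temporal moments resolve histories}

A history lies within $O(h)$ of a band-limited curve. Near that curve, a Taylor expansion of fixed order is accurate enough.

\begin{lemma}[Resolution by $O(K)$ moments]
\label{lem:jets}
Let $\upsilon\in[\frac13,\frac12]$ and $\mu,\nu\in\cM_\omega$. Suppose that
\begin{equation}\label{eq:jets}
\Bigl|\int y^ke^{\ii\xi s}\dd(\mu-\nu)(y)\Bigr|\leq K^{-r-1}
\end{equation}
for all multi-indices $|k|\leq r$ and all $\xi\in\Xi_\upsilon$, where $s=y_D$. Then $d_\sigma(\mu,\nu)\leq Ch^\sigma$.
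\end{lemma}

\begin{proof}
\step{A band-limited curve}
Take the path $x$ of Lemma~\ref{lem:scale}(ii) for $\mu$. For $s\in\R$, put $s^*\eqdef\min\{1,\dist(s,\upsilon^{-1}\Z)\}$ and $\Gamma(s)\eqdef(x(s^*),s^*)$. This curve has period $\upsilon^{-1}\geq2$ and equals $(x(s),s)$ on $[0,1]$. By concavity, $\norm{\Gamma(s)-\Gamma(s')}\leq3h(1+K|s-s'|)$.

Fix a real Schwartz function $\zeta$ such that $\int\zeta(s)e^{-\ii\xi s}\dd s$ equals one for $|\xi|\leq1$ and zero for $|\xi|\geq2$. Write $\zeta_A(s)\eqdef A\zeta(As)$. Then $\bar\Gamma\eqdef\Gamma*\zeta_K$ is a trigonometric polynomial, bounded by $C$, with frequencies in $2\pi\upsilon\Z\cap[-2K,2K]$. It satisfies
\begin{equation}\label{eq:curve}
\norm{\bar\Gamma(s)-\Gamma(s)}\leq Ch,\qquad\norm{\bar\Gamma(s)-\bar\Gamma(s')}\leq Ch(1+K|s-s'|).
\end{equation}

\step{Band-limited Taylor coefficients}
A test function of norm at most one extends to $\varphi\in C^\sigma(\R^D)$ of norm at most $C$ \citep[Chapter~VI]{stein1970}. For $|k|<\sigma$, put $g_k\eqdef(\partial^k\varphi)\circ\bar\Gamma$ and $\bar g_k\eqdef g_k*\zeta_{2rK}$. Fix $s$, and let $\pi$ be the Taylor polynomial of $\partial^k\varphi$ at $\bar\Gamma(s)$ of degree $\lceil\sigma\rceil-1-|k|$. The function $\pi\circ\bar\Gamma$ has frequencies of magnitude at most $2rK$, so convolution with $\zeta_{2rK}$ fixes it. Its value at $s$ is $g_k(s)$. By \eqref{eq:curve},
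\[
|\bar g_k(s)-g_k(s)|\leq C\int|\zeta_{2rK}(s-s')|\,\norm{\bar\Gamma(s')-\bar\Gamma(s)}^{\sigma-|k|}\dd s'\leq Ch^{\sigma-|k|}.
\]
For $y=(x,s)$, define
\[
q(y)\eqdef\sum_{|k|<\sigma}\frac{\bar g_k(s)}{k!}(y-\bar\Gamma(s))^k,
\qquad
w(y)\eqdef\norm{y-\bar\Gamma(s)}^r .
\]
Taylor's formula at $\bar\Gamma(s)$ and the preceding estimate give
\begin{equation}\label{eq:tube}
|\varphi(y)-q(y)|\leq C\bigl(h^\sigma+\norm{y-\bar\Gamma(s)}^\sigma\bigr)\leq Ch^\sigma\bigl(1+h^{-r}w(y)\bigr).
\end{equation}

\step{Comparison of the two laws}
Since $r$ is even, both $q$ and $w$ are polynomials in $y$ of degree at most $r$ whose coefficients are trigonometric polynomials in $s$. These coefficients are bounded by $C$ and have frequencies in $\Xi_\upsilon$. So $q$ and $w$ are combinations of at most $CK$ functions from \eqref{eq:jets}, with weights bounded by $C$. Their integrals against $\mu-\nu$ are thus at most $CK^{-r}\leq C\min\{h^r,h^\sigma\}$ in magnitude. By \eqref{eq:curve} we have $\int w\dd\mu\leq Ch^r$, and hence $\int w\dd\nu\leq Ch^r$. Integrating \eqref{eq:tube} against $\mu+\nu$ finishes the proof.
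\end{proof}

\subsection{Cumulants from attention heads}

Let $\cL_\mu(a)\eqdef\int e^{a\cdot y}\dd\mu(y)$ for $a\in\mathbb C^D$, and put $a_0\eqdef1/(4D)$. On the polydisc $\norm a_\infty\leq a_0$ we have $|\cL_\mu-1|\leq e^{1/4}-1<1/2$. Hence $\log\cL_\mu$ is analytic there, and its derivatives of order at most $r$ are bounded by $C$. Write $\mathfrak c_\gamma(\mu)\eqdef\partial^\gamma\log\cL_\mu(0)$ for the cumulants, and set $I\eqdef20r^2K$. The next lemma is a tensor version of the interpolation step in \citet[Lemma~C.1]{fhp2026}.

\begin{lemma}[Linear recovery of cumulants]
\label{lem:cumulants}
After the lift $\mathcal E_H$, there is an attention block with $H\leq CK^D$ scalar heads, all of whose matrices have operator norm at most one, such that the following hold. Its output $\Phi(\mu)\in[-1,1]^{D+1+H}$ contains $\mathfrak e(\mu)$ and $\int s\dd\mu$ as coordinates. Each $\mathfrak c_\gamma(\mu)$ with $1\leq|\gamma|\leq I+r$ is within $K^{-3I}$ of a linear form in $\Phi(\mu)$ whose coefficients are independent of $\mu$ and have magnitude at most $K^{CK}$.
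\end{lemma}

\begin{proof}
Put $I'\eqdef2(I+r)$ and $\eta\eqdef K^{-8}$. For each $l\in[D]$ and $a\in\eta\{0,\dots,I'-1\}^D$, take a head with query $1$, key $a\cdot y$ and value $y_l$, writing to its own work coordinate. It outputs $F_l(a)\eqdef\partial_l\log\cL_\mu(a)\in[-1,1]$. In particular $F_D(0)=\int s\dd\mu$. For large $K$ we have $\norm a\leq a_0/2$, which gives the norm bounds.

The $j$th Lagrange basis polynomial on $\{0,\dots,I'-1\}$ has nonnegative roots. The $\ell^1$ norm of its coefficients is therefore its absolute value at $-1$, namely $\binom{I'}{j+1}$. So the coefficient of $a^\gamma$ in the tensor interpolant of $F_l$ is a linear form in the samples, with $\ell^1$ norm at most $2^{DI'}\eta^{-|\gamma|}$.

Interpolation reproduces the Taylor polynomial of $F_l$ of total degree $I'-1$. By Cauchy's estimate along rays, the Taylor remainder is at most $C(I'\eta/a_0)^{I'}$ at each node. For $|\gamma|\leq I'/2$, the interpolated coefficient multiplied by $\gamma!$ thus differs from $\mathfrak c_{\gamma+e_l}(\mu)$ by at most
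\[
\gamma!\,2^{DI'}\eta^{-I'/2}\,C(I'\eta/a_0)^{I'}\leq(CK^2\eta^{1/2})^{I'}=(CK^{-2})^{I'}\leq K^{-3I}.\qedhere
\]
\end{proof}

\subsection{Localizing the softmax denominator}

Let $\mathfrak t(\mu)\eqdef(t,\bar s)\in[0,1]^2$, where $t$ is the time of the endpoint and $\bar s\eqdef\int s\dd\mu$. These two coordinates of $\Phi(\mu)$ determine the time marginal of $\mu$. Once they are known to high precision, $O(K)$ linear forms in $\Phi(\mu)$ resolve the history.

\begin{proposition}[Local linear features]
\label{prop:local}
For each $\mu_0\in\cM_\omega$ there is a real matrix $L$, with at most $CK$ rows and entries of magnitude at most $K^{CK}$, such that the following holds. If $\mu,\nu\in\cM_\omega$ and both $\mathfrak t(\mu)$ and $\mathfrak t(\nu)$ are within $2K^{-2I}$ of $\mathfrak t(\mu_0)$ in the maximum norm, then $\norm{L\Phi(\mu)}_\infty\leq CK^{3r}$ and
\[
\norm{L\Phi(\mu)-L\Phi(\nu)}_\infty\leq2\quad\Longrightarrow\quad\Delta_\beta(\mu,\nu)\leq Ch^\beta .
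\]
\end{proposition}

\begin{proof}
\step{The denominator on the time axis}
For $u\in\mathbb C$, put $G_\mu(u)\eqdef\cL_\mu(ue_D)$ and $S(u)\eqdef\sinh(u)/u$, with $S(0)=1$. The number $\iota\eqdef2\bar s-t$ equals $1/n$ for a sequence of length $n$ and $0$ for a path. Summing a geometric series, or integrating, gives
\[
G_\mu(u)\,S(u\iota/2)=e^{u\bar s}S(ut/2).
\]
Since $S$ has no zero on the unit disc, and $|S|\leq1$ on the imaginary axis,
\begin{equation}\label{eq:G}
\sup_{|u|\leq1}|G_\mu(u)-G_{\mu_0}(u)|\leq C\norm{\mathfrak t(\mu)-\mathfrak t(\mu_0)}_\infty,
\qquad
|G_\mu(\ii\xi)|\geq|S(\ii\xi t/2)|\quad(\xi\in\R).
\end{equation}

\step{Frequencies that avoid its zeros}
We choose $\upsilon\in[\frac13,\frac12]$, depending on $\mu_0$, such that
\begin{equation}\label{eq:nozero}
|G_{\mu_0}(\ii\xi)|\geq cK^{-2}\qquad(\xi\in\Xi_\upsilon).
\end{equation}
Let $t$ be the endpoint time of $\mu_0$. Every $\xi\in\Xi_\upsilon$ is $\pm2\pi\upsilon l$ for an integer $0\leq l\leq3rK$, and $|S(\ii\xi t/2)|=|\sin(\pi\upsilon lt)|/(\pi\upsilon lt)$. If $lt\leq1$, this is at least $2/\pi$. If $lt>1$, put $\eta\eqdef1/(100rK)$. The set of $\upsilon\in[\frac13,\frac12]$ with $\dist(\upsilon lt,\Z)<\eta$ has measure at most $2\eta(lt/6+2)/(lt)\leq5\eta$. The union of these sets over $l$ has measure at most $0.15<1/6$. For $\upsilon$ outside the union, the corresponding sines are at least $2\eta$ in magnitude. Together with \eqref{eq:G}, this gives \eqref{eq:nozero}.

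\step{Clearing denominators}
For $1\leq|k|\leq r$, define near $u=0$
\[
B_k^\mu(u)\eqdef G_\mu(u)^{|k|}\,(\partial^k\log\cL_\mu)(ue_D).
\]
By the chain rule, $B_k^\mu$ is a fixed homogeneous polynomial of degree $|k|$ in the quantities $\partial^{k'}\cL_\mu(ue_D)=\int y^{k'}e^{us}\dd\mu$, for $0\leq k'\leq k$. It is therefore entire, with $|B_k^\mu(u)|\leq Ce^{r|\operatorname{Re}u|}$. Conversely, differentiating $\cL_\mu=\exp(\log\cL_\mu)$ gives
\begin{equation}\label{eq:moments}
G_\mu(u)^{|k|-1}\int y^ke^{us}\dd\mu=\sum_\pi\prod_{b\in\pi}B_b^\mu(u).
\end{equation}
The sum runs over set partitions of the $|k|$ differentiations, and each block is identified with its multi-index. Both sides are entire, so \eqref{eq:moments} holds for all $u\in\mathbb C$.

\step{Linearization}
Let $\mathsf T$ denote Taylor truncation at $0$ to degree $I$. Let $|u|\leq6rK$, and assume $\norm{\mathfrak t(\mu)-\mathfrak t(\mu_0)}_\infty\leq2K^{-2I}$. Cauchy's estimate on the circle of radius $12rK$ gives
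\[
|(B_k^\mu-\mathsf TB_k^\mu)(u)|+|(G_\mu-\mathsf TG_\mu)(u)|\leq Ce^{12r^2K}2^{-I}\leq e^{-K}.
\]
Now freeze the denominator by setting $\widetilde B_k^\mu(u)\eqdef G_{\mu_0}(u)^{|k|}(\partial^k\log\cL_\mu)(ue_D)$ near $0$. By \eqref{eq:G}, the functions $\widetilde B_k^\mu-B_k^\mu$ and $G_\mu-G_{\mu_0}$ are bounded by $CK^{-2I}$ on the disc of radius $a_0$. By Cauchy's estimate, their truncations are bounded by $K^{-2I}(CK)^I\leq e^{-K}$ for $|u|\leq6rK$. Hence
\begin{equation}\label{eq:frozen}
|\mathsf T\widetilde B_k^\mu(u)-B_k^\mu(u)|\leq2e^{-K},\qquad|G_\mu(u)-G_{\mu_0}(u)|\leq3e^{-K}.
\end{equation}
The quantity $\mathsf T\widetilde B_k^\mu(u)$ is a linear form in the cumulants $\mathfrak c_{k+je_D}(\mu)$, for $0\leq j\leq I$. Its coefficients depend only on $(\mu_0,k,u)$. They have $\ell^1$ norm at most $(CK)^I\leq K^{2I}$, because the Taylor coefficients of $G_{\mu_0}^{|k|}$ are at most $e^r$. By Lemma~\ref{lem:cumulants}, $B_k^\mu(\ii\xi)$ is therefore within $3e^{-K}$ of a linear form in $\Phi(\mu)$ with coefficients at most $K^{CK}$.

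\step{Resolution}
Let the rows of $L$ be $K^{3r}$ times the following forms: the endpoint coordinates, and the real and imaginary parts of the forms just constructed, for $1\leq|k|\leq r$ and $\xi\in\Xi_\upsilon$. Since $|B_k^\mu(\ii\xi)|\leq C$, we have $\norm{L\Phi(\mu)}_\infty\leq CK^{3r}$.

Suppose $\norm{L\Phi(\mu)-L\Phi(\nu)}_\infty\leq2$, and take $u=\ii\xi$ with $\xi\in\Xi_\upsilon$. The right sides of \eqref{eq:moments} for $\mu$ and $\nu$ are bounded by $C$ and differ by at most $CK^{-3r}$. By \eqref{eq:nozero} and \eqref{eq:frozen}, $G_\mu(u)$ and $G_\nu(u)$ have modulus at least $cK^{-2}$ and differ by at most $6e^{-K}$. Dividing gives
\[
\Bigl|\int y^ke^{\ii\xi s}\dd(\mu-\nu)\Bigr|\leq CK^{2(r-1)-3r}+CK^{2r}e^{-K}\leq K^{-r-1}.
\]
For $k=0$ the final bound follows directly from \eqref{eq:frozen}. Lemma~\ref{lem:jets} yields $d_\sigma(\mu,\nu)\leq Ch^\sigma$, and the endpoints differ by at most $2K^{-3r}\leq2h^\sigma$. Conclude with \eqref{eq:toDelta}.
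\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use the attention block of Lemma~\ref{lem:cumulants}. Consider those $b\in\Z^2$ for which some history $\mu_0$ has $\norm{K^{2I}\mathfrak t(\mu_0)-b}_\infty<1$. Choose one such history for each $b$, and let $L_b$ be its matrix from Proposition~\ref{prop:local}. For integer vectors $\kappa$, put
\[
\Pi_{b,\kappa}(\mu)\eqdef\prod_{l=1}^2\chi\bigl(K^{2I}\mathfrak t_l(\mu)-b_l\bigr)\ \prod_l\chi\bigl((L_b\Phi(\mu))_l-\kappa_l\bigr).
\]
These functions are nonnegative and sum to one on $\cM_\omega$. Discard those that vanish identically there. For each remaining one, choose a history $\mu_{b,\kappa}$ where it is positive.

By Proposition~\ref{prop:local}, the remaining indices satisfy $\norm\kappa_\infty\leq CK^{3r}$. Their number is thus at most $(K^{2I}+1)^2(CK^{3r})^{CK}\leq K^{CK}$. The same proposition shows that $\Pi_{b,\kappa}(\mu)>0$ implies $\Delta_\beta(\mu,\mu_{b,\kappa})\leq Ch^\beta$. Hence $\sum f(\mu_{b,\kappa})\Pi_{b,\kappa}$ is uniformly within $\osc_\beta(f,Ch^\beta)$ of $f$.

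Each $\Pi_{b,\kappa}$ is a $(CK,K^{CK})$-product in $\Phi(\mu)$. Lemma~\ref{lem:readout}, with $\varepsilon=K^{-K}$, gives a transformer whose parameter count and entries are at most $K^{C_0K}$, for a constant $C_0\geq1$. Only its last affine layer depends on $f$. Take $K=\lfloor\log p/(C_0\log\log p)\rfloor$. For large $p$ we have $K^{C_0K}\leq p$ and $K^{-K}\leq p^{-c}$. Lemma~\ref{lem:scale}(i) gives $h\leq2C_0\,\bar h_\omega(\log p/\log\log p)$, which completes the proof.
\end{proof}

\section{History packings and proof of Theorem~\ref{thm:approx}}
\label{app:lower}

Both lower bounds come from one family of sequences of a common length. In this appendix and the next, $c_\omega>0$ depends only on $(d,\beta,\omega(1))$.

\subsection{Separated histories at a fixed length}

The risk averages over positions, so the sequences must be separated at a fixed fraction of them.

\begin{proposition}[Packing at the resolution scale]
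\label{prop:packing}
Let $\omega\not\equiv0$ and $n\geq\max\{16,3^{d+1}\}$. There are a set $\mathcal Z_n\subset X_n^\omega$ with $2^{n/16}\leq|\mathcal Z_n|\leq2^n$ and a number $\varepsilon_n=c_\omega h_\omega(n)^\beta\leq1$ such that
\begin{equation}\label{eq:sep}
\Delta_\beta(\mu_{n,z,i},\mu_{n,z',i'})\geq2\varepsilon_n
\end{equation}
for all distinct $z,z'\in\mathcal Z_n$ and all $i,i'\in[n]$ with $i\geq n/2$.
\end{proposition}

\begin{proof}
\step{Room allowed by the modulus}
Put $h\eqdef h_\omega(n)\leq1$, $m\eqdef\max\{1,\lfloor nh/2\rfloor\}\in[nh/4,n]$ and $c_0\eqdef\min\{1,\omega(1)\}/2$. We claim that
\begin{equation}\label{eq:room}
\omega(k/n)\geq c_0hk^{1/d}\qquad(k\in[m]).
\end{equation}
By \eqref{eq:scale}, $h\leq k/n+\omega(k/n)k^{-1/d}$. If $k\geq2$, then $k/n\leq h/2$, and the claim follows. If $k=1$, use $1/n\leq\omega(1/n)/\omega(1)$ instead.

\step{Hilbert ordering}
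For every $q$, the points of $\{0,\dots,2^q-1\}^d$ can be listed so that consecutive points are lattice neighbors and each aligned block of $2^{jd}$ consecutive points fills a cube of side $2^j$ \citep{butz1969}. Two indices at distance at most $2^{jd}$ lie in the same block or in consecutive blocks. After a translation, we obtain an injection $\gamma:\{0,\dots,m\}\to\Z^d$ with
\[
\gamma(0)=0,\qquad\norm{\gamma(k)-\gamma(k')}\leq4\sqrt d\,|k-k'|^{1/d}.
\]

\step{Admissible sequences}
Let $\pi_j\eqdef\dist(j,2m\Z)$, and let $\iota_j\in\{0,1\}$ be the parity of $\lfloor j/m\rfloor$. The pair $(\pi_j,\iota_j)$ determines $j$ modulo $2m$. Put $\eta\eqdef c_0h/(38\sqrt d)$. For $b\in\{0,1\}^n$, define
\[
z_j^b\eqdef\eta\bigl(4\gamma(\pi_j)+(2\iota_j+b_j)e_1\bigr),\qquad y_j^b\eqdef(z_j^b,j/n).
\]
For $j\neq j'$ we have $|\pi_j-\pi_{j'}|\leq k\eqdef\min\{m,|j-j'|\}$. By \eqref{eq:room},
\[
\norm{z_j^b-z_{j'}^b}\leq19\sqrt d\,\eta k^{1/d}\leq\tfrac12\omega(|j-j'|/n),
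\qquad
\norm{z_j^b}\leq19\sqrt d\,\eta m^{1/d}\leq\tfrac12\omega(m/n)\leq1 .
\]
Thus $z^b\in X_n^\omega$.

\step{Separation}
All tokens lie in $\eta\Z^d$. If $z_j^b=z_{j'}^{b'}$, then $b_j=b'_{j'}$ and $j\equiv j'$ modulo $2m$. Since $2m/n\geq h/2\geq\eta$, we get
\begin{equation}\label{eq:points}
\norm{y_j^b-y_{j'}^{b'}}\geq\eta\quad\text{unless } j=j'\text{ and }b_j=b'_j .
\end{equation}
Let $n'\eqdef\lceil n/2\rceil\geq8$. The Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov2009} gives at least $2^{n'/8}$ binary words of length $n'$ at mutual Hamming distance at least $n'/8$. Pad them with zeros to length $n$, and let $\mathcal Z_n$ be the set of corresponding sequences.

Fix $\varphi_0\in C_c^\infty(\R^D)$, supported in the open ball of radius $1/2$, with $\varphi_0(0)=1$. For distinct words $b,b'$, put
\[
\varphi(y)\eqdef\eta^\sigma\sum_{j:\,b_j\neq b'_j}\varphi_0\bigl((y-y_j^b)/\eta\bigr).
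\]
By \eqref{eq:points} the summands have disjoint supports, so $|\partial^a\varphi|\leq C\eta^{\sigma-|a|}$ for $|a|\leq\lceil\sigma\rceil$. This gives $\norm\varphi_{C^\sigma(\mathsf Q)}\leq C$: for the H\"older seminorm, use order $\lceil\sigma\rceil$ at distances below $\eta$ and order $\lceil\sigma\rceil-1$ at larger distances.

Again by \eqref{eq:points}, $\varphi$ vanishes at every $y_j^{b'}$. At $y_j^b$ it equals $\eta^\sigma$ if $b_j\neq b'_j$, and zero otherwise. There are at least $n/16$ indices of the first kind, and all satisfy $j\leq n'\leq i$. Hence $d_\sigma(\mu_{n,z^b,i},\mu_{n,z^{b'},i'})\geq\eta^\sigma/(16C)$, where $C$ depends only on $(d,\beta)$. Raising this to the power $\beta_-$ proves \eqref{eq:sep}.
\end{proof}

\paragraph{Teachers with independent signs.}
For $z\in\mathcal Z_n$, put $S_z\eqdef\{\mu_{n,z,i}:i\geq n/2\}$. For $\varsigma\in\{-1,1\}^{\mathcal Z_n}$, define
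\begin{equation}\label{eq:teachers}
f_\varsigma(\mu)\eqdef\sum_{z\in\mathcal Z_n}\varsigma_z\bigl(\varepsilon_n-\Delta_\beta(\mu,S_z)\bigr)_+e_1,
\end{equation}
where $\Delta_\beta(\mu,S_z)$ is the distance to the set. By \eqref{eq:sep}, at most one summand is nonzero at any history. If different summands $z,z'$ are nonzero at $\mu,\nu$, then
\[
\norm{f_\varsigma(\mu)-f_\varsigma(\nu)}\leq2\varepsilon_n-\Delta_\beta(\mu,S_z)-\Delta_\beta(\nu,S_{z'})\leq\Delta_\beta(\mu,\nu).
\]
In all other cases only one $1$-Lipschitz summand is involved. Thus $f_\varsigma\in\mathcal F^\beta(\omega)$. It equals $\varsigma_z\varepsilon_ne_1$ on $S_z$. By \eqref{eq:sep}, its values on all prefixes of $z$ depend on $\varsigma_z$ alone.

\subsection{Real parameters and arbitrary depth}

We use a capacity bound of \citet{km1997}, in the form given by \citet[Theorem~8.14]{ab1999}. Suppose a binary classifier with $p$ real parameters is computed by a fixed algorithm in at most $t$ steps, each an arithmetic operation, an exponential, a comparison or an output. Then the resulting class has VC dimension $O(t^2p^2)$.

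\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For $f\in\mathcal F^\beta(\omega)$ we have $\osc_\beta(f,\varepsilon)\leq\varepsilon$, and \eqref{eq:range} gives $p^{-c}\leq Ch_\omega(\log p)^\beta$. So Theorem~\ref{thm:main}(a) yields the upper bound. The middle inequality follows from $\fT_p^{\rm emb}\subset\fT_p^{\rm all}$.

For the lower bound, take $n\eqdef\lceil80\log_2p\rceil$, so that $|\mathcal Z_n|\geq p^5$. Suppose every $f_\varsigma$ had an approximant in $\fT_p^{\rm all}$ with error below $\varepsilon_n$. The classifiers $z\mapsto\mathbf 1\{T(\mu_{n,z,n})_1>0\}$ would then realize every labeling of $\mathcal Z_n$.

At length $n$, a layer with $p'$ parameters is evaluated in $O(p'n^2)$ steps. Each fixed architecture therefore has VC dimension $O(p^4n^4)$. An architecture is specified by $O(p)$ integers of size at most $p$, so there are at most $p^{Cp}$ architectures. Sauer's lemma gives
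\[
2^{|\mathcal Z_n|}\leq p^{Cp}(|\mathcal Z_n|+1)^{Cp^4n^4}.
\]
Since $|\mathcal Z_n|\leq2^n$, this implies $p^5\leq Cp^4n^5$, which fails for large $p$. Hence some $f_\varsigma$ has error at least $\varepsilon_n$ against every $T\in\fT_p^{\rm all}$. Lemma~\ref{lem:scale}(i) gives $\varepsilon_n\geq c_\omega h_\omega(\log p)^\beta$.
\end{proof}

\section{Proof of the generalization bounds}
\label{app:learn}

The upper bounds insert the approximants of Theorem~\ref{thm:main} into the covering and Bernstein argument of \citet[Appendix~G]{fhp2026}. We give that argument in a form that covers the embedding network. The lower bound uses the teachers \eqref{eq:teachers}.

\begin{proof}[Proof of Theorem~\ref{thm:learn}(a) and (b)]
\step{A length-independent cover}
In either class, all widths are at most $p$ and all entries at most $p+1$. So hidden states, scores and values are bounded by $p^C$, uniformly over histories. A softmax average of values $v$ changes by at most $2\norm v_\infty\norm{a-a'}_\infty$ when its scores move from $a$ to $a'$. Indeed, its derivative along the segment is the covariance of $v$ and $a'-a$ under the attention weights.

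Propagating through the layers, an entrywise parameter change of size $\eta$ within the class changes $T(\mu)$ by at most $p^C\eta$ for every $\mu$. There are at most $p^4$ choices of widths and head count, and clipping is nonexpansive. The clipped class thus has a uniform $1/N$-net, with values in the unit ball, of logarithmic size at most $Cp\log(pN)$.

\step{Concentration}
Let $T^\circ$ be the approximant of $f$ from the relevant part of Theorem~\ref{thm:main}. If its error exceeds one, replace it by zero. Then $\varepsilon\eqdef\Err(T^\circ;f)\leq1$ and $\norm{T^\circ}_\infty\leq2$. For a predictor $g$ bounded by two, put
\[
X_g\eqdef\frac1n\sum_{i=1}^n\bigl(\norm{g(\mu_{n,Z,i})-Y_i}^2-\norm{f(\mu_{n,Z,i})-Y_i}^2\bigr).
\]
The conditional mean assumption gives $\mathbb EX_g=\cR(g)$. The $i$th summand has magnitude at most $5\norm{(g-f)(\mu_{n,Z,i})}$. So $|X_g|\leq15$ and, by Jensen's inequality, $\mathbb EX_g^2\leq25\cR(g)$. Apply Bernstein's inequality to the $N$ independent sequences, with a union bound over the net and $T^\circ$. With probability at least $1-\delta$, all these predictors satisfy
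\[
|\widehat L(g)-\widehat L(f)-\cR(g)|\leq\tfrac12\cR(g)+C\varrho,
\qquad\varrho\eqdef\frac{p\log(pN)+\log(2/\delta)}N .
\]
On predictors with values in the unit ball, $\widehat L$ and $\cR$ are $4$-Lipschitz for the uniform norm. The inequality therefore extends to the whole clipped class after enlarging $C$.

\step{Comparison}
The labels lie in the unit ball, so clipping does not increase the loss. Hence $\widehat L(\widehat f)\leq\widehat L(T^\circ)+\tau_{\rm opt}$. On the event above,
\[
\cR(\widehat f)\leq2\bigl(\widehat L(T^\circ)-\widehat L(f)\bigr)+2\tau_{\rm opt}+C\varrho\leq3\varepsilon^2+2\tau_{\rm opt}+C\varrho .
\]
By Theorem~\ref{thm:main} and \eqref{eq:range}, $\varepsilon\leq Ch_\omega(\log p)^\beta$ in case (a), and $\varepsilon\leq C\bar h_\omega(\log p/\log\log p)^\beta$ in case (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(c)]
Take $n\eqdef\lceil16\log_2(2N)\rceil$, and let $Z$ be uniform on $2N$ sequences from $\mathcal Z_n$. Draw the signs $\varsigma_z$ independently and uniformly, and use the labels $Y_i\eqdef f_\varsigma(\mu_{n,Z,i})$.

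Condition on the training data and on the randomness of the learner. At least $N$ of the $2N$ sequences are unseen. Their signs remain independent and uniform, because the labels of a sequence depend only on its own sign. For an unseen $z$, consider the loss $n^{-1}\sum_i\norm{(\widehat f-f_\varsigma)(\mu_{n,z,i})}^2$. It depends only on $\varsigma_z$. The teacher equals $\varsigma_z\varepsilon_ne_1$ on at least half the positions, so the mean of this loss over the two signs is at least $\varepsilon_n^2/2$. The loss is therefore at least $\varepsilon_n^2/2$ with probability at least $1/2$, independently over the unseen sequences.

By Hoeffding's inequality, with probability at least $1-e^{-N/8}$ this happens for at least $N/4$ sequences. In that case $\cR(\widehat f)\geq\varepsilon_n^2/16$. Averaging over $\varsigma$ shows that one fixed teacher satisfies the same probability bound. Finally, Lemma~\ref{lem:scale}(i) gives $\varepsilon_n\geq c_\omega h_\omega(\log N)^\beta$.
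\end{proof}

\end{document}
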